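# An Elementary Proof of the Böttcher–Wenzel Bounds for the Error in Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

We show that the main theorem of Böttcher and Wenzel on the mean and variance of the error in a large covariance matrix follows in a few lines from the formula for the variance of an independent sum. We keep their constants and their assumption that the noise consists of weighted i.i.d. symmetric variables with finite fourth moment. Their companion theorem for column-wise constant weights also receives a self-contained proof.

## 1 Introduction

For $A\in\mathbf R^{m\times n}$ put $\mathrm{Co}(A)=(1/m)A^\top A$. Adding a random matrix $X$ to $A$ changes this covariance matrix by

$$\Delta=\mathrm{Co}(A+X)-\mathrm{Co}(A)=\frac1m\left(A^\top X+X^\top A+X^\top X\right).$$

Throughout, $X=Z\circ S=(z_{ij}\sigma_{ij})$. The matrices $A$ and $S=(\sigma_{ij})$ are deterministic, $\sigma_{ij}\ge0$, and the $z_{ij}$ are independent copies of a fixed symmetric random variable with variance $1$ and fourth moment $\mu<\infty$. We also fix $y\in(0,\infty)$. The spectral norm, the Frobenius norm, and the variance are denoted by $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$, and $\sigma^2(\cdot)$.

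Prompted by work of Huang et al. on network anomaly detection, Böttcher and Wenzel [2] estimated $E(\|\Delta\|)$ and $\sigma^2(\|\Delta\|)$. Their main result, [2, Theorem 3.1], states that if $\varepsilon>0$, $n$ is large, and $m/n$ is near $y$, then

$$E(\|\Delta\|)\le(1+\varepsilon)\frac{1+\sqrt y}{y}\,\|S\|\left(\|S\|(1+\sqrt y)+\frac{2\|A\|}{\sqrt n}\right),$$

and that a corresponding bound holds for the variance. Their proof uses the Hadamard product inequality $\|Z\circ S\|\le\|Z\|\,\|S\|$ and then the theorem of Yin, Bai, and Krishnaiah [7] on the size of $\|Z\|$, which rests on an intricate enumeration of graphs. Sharp bounds for $\|Z\|$ can now also be approached by comparison with Gaussian matrices [3], [6], but these comparisons are substantial theorems as well.

Our point is that the main theorem needs no information about $\|Z\|$. Each column of $S$ has length at most $\|S\|$, so

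$$E(\|X\|^2)\le E(\|X\|_{\mathsf F}^2)=\|S\|_{\mathsf F}^2\le n\|S\|^2.$$

This is already smaller than the quantity $(1+\sqrt y)^2n\|S\|^2$ obtained from random matrix theory. The fourth moment is just as easy (Lemma 2.1), and the triangle inequality, applied as in [2], finishes the argument. **Lemma 2.1 and the short proof of Theorem 3.1 make up the entire proof of the main theorem.**

A companion result, [2, Theorem 3.2], concerns $X=ZD$ with $D$ diagonal and has $\|D\|$ in place of $\|S\|$. For $A=0$ and $D=I$ it contains the sharp asymptotic upper bound for $E(\|Z\|^2)$, so here $\|Z\|$ cannot be avoided. We prove the required bound from scratch in Proposition 2.2 and Corollary 2.3, which are used for nothing else.

Neither that bound nor the general method behind Proposition 2.2 is new. Bandeira, Kunisky, Nizić-Nikolac, Pesenti, and Wang [1] let a Gaussian matrix act on polynomials of low degree and exploit commutation relations between its creation and annihilation parts. Meller [4, Section 4], extending an argument he attributes to Fang, splits the analogous operator for independent entries into three parts. We use a variant of these ideas, expressed through conditional expectations, together with the customary truncation (compare [7]).

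## 2 The Fourth Moment of the Norm

**Lemma 2.1** *For all $m$ and $n$, the matrix $X=Z\circ S$ satisfies*

$$E(\|X\|^4)\le\left(1+\frac\mu n\right)n^2\|S\|^4.$$

*Proof.* For each $j$ we have $\sum_i\sigma_{ij}^2\le\|S\|^2$ and hence $\sum_i\sigma_{ij}^4\le\|S\|^4$. The terms of $\|X\|_{\mathsf F}^2=\sum_{i,j}\sigma_{ij}^2z_{ij}^2$ are independent, so their variances add. Thus

$$E(\|X\|^4)\le E(\|X\|_{\mathsf F}^4)=\Big(\sum_{i,j}\sigma_{ij}^2\Big)^2+(\mu-1)\sum_{i,j}\sigma_{ij}^4\le(n^2+\mu n)\|S\|^4.\qquad\square$$

A reader interested only in the main theorem may now turn to Section 3.

**Proposition 2.2** *Let $W=(w_{ij})$ be an $m\times n$ matrix with i.i.d. entries such that $E(w_{11})=0$, $E(w_{11}^2)\le1$, and $|w_{11}|\le K$. Then for every even $k\ge2$,*

$$E(\|W\|^{2k})\le nL^{2k},\qquad\text{where}\quad L=\sqrt{m+k}+\sqrt{n+k}+Kk.$$

*Proof.* For random scalars or vectors write $\langle f,g\rangle=E(f^\top g)$ and $\|f\|_2^2=\langle f,f\rangle$. On the square integrable functions of $W$, let $P_{ij}$ be the operator that averages over the single entry $w_{ij}$, and put $Q_{ij}=I-P_{ij}$. Both are orthogonal projections. If $u$ is a polynomial of degree at most $k$ in the entries of $W$, then

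$$\sum_{i,j}\|Q_{ij}u\|_2^2\le k\|u\|_2^2.\tag{1}$$

This is the familiar bound of total influence by degree (see [5, Chapter 8]). To verify it, let $p_0=1,p_1,\dots$ be the finite or infinite sequence of orthonormal polynomials for the law of $w_{11}$. Expand $u$ in the orthonormal products $\prod_{i,j}p_{\alpha_{ij}}(w_{ij})$ with $\sum\alpha_{ij}\le k$. The projection $Q_{ij}$ fixes such a product if $\alpha_{ij}>0$ and annihilates it otherwise. Hence each squared coefficient is counted at most $k$ times on the left of (1).

Regard $w_{ij}$ as a multiplication operator and put $C_{ij}=w_{ij}P_{ij}$. This operator has norm at most $1$, because $P_{ij}u$ is independent of $w_{ij}$. Since $E(w_{ij})=0$, we have $P_{ij}w_{ij}P_{ij}=0$, which gives

$$C_{ij}^*=C_{ij}^*Q_{ij},\qquad w_{ij}=C_{ij}+C_{ij}^*+Q_{ij}w_{ij}Q_{ij}.\tag{2}$$

Let $f=(f_j)_{j=1}^n$ and $g=(g_i)_{i=1}^m$ be vectors of polynomials of degree at most $k$. If $j\ne\ell$, then $C_{ij}$ and $C_{i\ell}^*$ act on different variables and therefore commute. Together with the first identity in (2), this yields

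$$\langle C_{ij}f_j,C_{i\ell}f_\ell\rangle=\langle C_{i\ell}^*f_j,C_{ij}^*f_\ell\rangle\le\tfrac12\|Q_{i\ell}f_j\|_2^2+\tfrac12\|Q_{ij}f_\ell\|_2^2.$$

Expanding the squares and using (1), we obtain

$$\sum_i\Big\|\sum_jC_{ij}f_j\Big\|_2^2\le m\|f\|_2^2+\sum_j\sum_{i,\ell}\|Q_{i\ell}f_j\|_2^2\le(m+k)\|f\|_2^2.\tag{3}$$

With rows and columns interchanged, the same computation gives

$$\sum_j\Big\|\sum_iC_{ij}g_i\Big\|_2^2\le(n+k)\|g\|_2^2.\tag{4}$$

By the second identity in (2),

$$\langle g,Wf\rangle=\sum_i\Big\langle g_i,\sum_jC_{ij}f_j\Big\rangle+\sum_j\Big\langle\sum_iC_{ij}g_i,f_j\Big\rangle+\sum_{i,j}\langle Q_{ij}g_i,w_{ij}Q_{ij}f_j\rangle.$$

Apply the Cauchy–Schwarz inequality to the three sums and use (3), (4), and (1), respectively. The result is $\langle g,Wf\rangle\le L\|f\|_2\|g\|_2$.

If $f$ has degree at most $k-1$, we may take $g=Wf$ and get $\|Wf\|_2\le L\|f\|_2$. Likewise, $\|W^\top g\|_2\le L\|g\|_2$ if $g$ has degree at most $k-1$. Start from a standard basis vector $e_j$ and multiply alternately by $W$ and $W^\top$, $k$ times in all. Each step raises the degree by at most one, so

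$$E(\|W\|^{2k})\le E\big(\|(W^\top W)^{k/2}\|_{\mathsf F}^2\big)=\sum_{j=1}^n\|(W^\top W)^{k/2}e_j\|_2^2\le nL^{2k}.\qquad\square$$

**Corollary 2.3** *As $n\to\infty$, we have, uniformly in $m\le2yn$,*

$$\big(E(\|Z\|^4)\big)^{1/4}\le\sqrt m+\sqrt n+o(\sqrt n).$$

*Proof.* Write $Z=W+V$, where $W$ retains the entries of modulus at most $K=n^{1/4}$ and $V=(v_{ij})$ retains the others. By symmetry, the entries of both matrices have mean zero. Jensen's inequality and Proposition 2.2 with $k=2\lceil n^{1/8}\rceil$ give

$$\big(E(\|W\|^4)\big)^{1/4}\le n^{1/(2k)}\big(\sqrt m+\sqrt n+O(n^{3/8})\big)=\sqrt m+\sqrt n+o(\sqrt n).$$

Since $\mu<\infty$, the number $\tau_n=E(v_{11}^4)$ tends to zero. Moreover, $E(v_{11}^2)\le\tau_n/K^2=\tau_n/\sqrt n$. Summing the second moments of the entries of $V^\top V$, we find

$$E(\|V\|^4)\le E(\|V^\top V\|_{\mathsf F}^2)=mn\,\tau_n+mn(m+n-2)\big(E(v_{11}^2)\big)^2=o(n^2).$$

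Minkowski's inequality completes the proof. $\square$

## 3 Mean and Variance of the Error

The following is the main theorem of [2]. The numbers $n_0$ and $\delta$ in this section depend only on $\varepsilon$, $y$, and the law of $z_{11}$.

**Theorem 3.1** *For every $\varepsilon>0$ one can find $n_0$ and $\delta>0$ with the following property. If $n\ge n_0$ and $|m/n-y|\le\delta y$, then for all $A$ and $S$ the error caused by $X=Z\circ S$ satisfies*

$$E(\|\Delta\|)\le(1+\varepsilon)\frac{1+\sqrt y}{y}\,\|S\|\left(\|S\|(1+\sqrt y)+\frac{2\|A\|}{\sqrt n}\right),\tag{5}$$

$$\sigma^2(\|\Delta\|)\le3(1+\varepsilon)\frac{(1+\sqrt y)^2}{y^2}\,\|S\|^2\left(\|S\|^2(1+\sqrt y)^2+\frac{2\|A\|^2}{n}\right).\tag{6}$$

*Proof.* The triangle and Cauchy–Schwarz inequalities give

$$m\|\Delta\|\le\|X\|^2+2\|A\|\,\|X\|,\qquad m^2\|\Delta\|^2\le3\left(\|X\|^4+2\|A\|^2\|X\|^2\right).$$

Let $b\ge0$ be any number with $E(\|X\|^4)\le b^4n^2$. Then $E(\|X\|^2)\le b^2n$ and $E(\|X\|)\le b\sqrt n$. Since $\sigma^2(\|\Delta\|)\le E(\|\Delta\|^2)$, taking expectations yields

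$$E(\|\Delta\|)\le\frac nm\,b\left(b+\frac{2\|A\|}{\sqrt n}\right),\qquad\sigma^2(\|\Delta\|)\le3\,\frac{n^2}{m^2}\,b^2\left(b^2+\frac{2\|A\|^2}{n}\right).\tag{7}$$

Put $n_0=\lceil\mu/\sqrt y\,\rceil$ and $\delta=1-(1+\varepsilon)^{-1/2}$. Then $1+\mu/n\le1+\sqrt y$, so Lemma 2.1 allows the choice $b=(1+\sqrt y)\|S\|$. Also $n/m\le\sqrt{1+\varepsilon}/y$. Inserting these in (7) gives (5) and (6). $\square$

The symmetry of $z_{11}$ was not used in this proof. The argument also shows that (7) holds for all $m$ and $n$ with $b=(1+\mu/n)^{1/4}\|S\|$.

We finally turn to weights $\sigma_{ij}=\sigma_j$ that depend on the column alone.

**Theorem 3.2** *For every $\varepsilon>0$ one can find $n_0$ and $\delta>0$ with the following property. If $n\ge n_0$, $|m/n-y|\le\delta y$, and $X=ZD$ with $D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, then (5) and (6) hold with $\|D\|$ in place of $\|S\|$. Furthermore, for $X=ZD$ and all $m$ and $n$,*

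$$E(\|\Delta\|)\ge\|D\|^2.\tag{8}$$

*Proof.* Choose $\delta\in(0,1)$ so that $(1+\delta)^4(1-\delta)^{-2}\le1+\varepsilon$. For large $n$ and $m\le(1+\delta)yn$, Corollary 2.3 gives

$$\big(E(\|Z\|^4)\big)^{1/4}\le\sqrt m+(1+\delta)\sqrt n\le(1+\delta)(1+\sqrt y)\sqrt n.$$

Because $\|X\|\le\|Z\|\,\|D\|$, we may use (7) with $b=(1+\delta)(1+\sqrt y)\|D\|$. Both upper bounds now follow from $n/m\le1/((1-\delta)y)$ and the choice of $\delta$.

For (8), pick $j$ with $\sigma_j=\|D\|$. As $E(X)=0$, we have $E(\|\Delta\|)\ge E(\Delta_{jj})=\sigma_j^2$. $\square$

The lower bound in [2, Theorem 3.2] is $\|D\|^2-3\|A\|\,\|D\|(1+\sqrt y)/(y\sqrt n)$, which follows from (8). Thus that theorem, too, is recovered in full.

## References

[1] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang: Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982 (2026).

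[2] A. Böttcher and D. Wenzel: Rigorous stochastic bounds for the error in large covariance matrices. *Math. Methods Appl. Sci.* **31** (2008).

[3] R. Latała, R. van Handel, and P. Youssef: The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* **214** (2018), 1031–1080.

[4] R. Meller: Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522 (2026).

[5] R. O'Donnell: *Analysis of Boolean Functions.* Cambridge University Press, New York 2014.

[6] J. A. Tropp: Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365 (2026).

[7] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah: On the limit of the largest eigenvalue of the large-dimensional sample covariance matrix. *Probab. Theory Related Fields* **78** (1988), 509–521.
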